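# On the convergence rate of block Kaczmarz methods with a fixed row partition for solving large consistent linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Block Kaczmarz methods such as the maximum residual method of Sun and Qin draw one random partition of the rows and keep it. Their known convergence factors come from row paving and involve the largest singular value. We bound the rate of a fixed random partition for an arbitrary matrix, without preprocessing or incoherence assumptions. The bound is a two-term expression in a balanced row scaling, which damps the large singular values according to the redundancy of the rows. We prove a lower bound of the same form, up to logarithmic factors in its value and its damping parameter, under a condition on pairs of rows that cannot be dropped. For every matrix with independent rows we determine, up to logarithmic factors, the rates of both random and optimal block selection, and hence the gain from greedy selection. We also show that sufficiently redundant matrices have partitions that avoid the logarithmic losses.

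## 1 Introduction

Consider a consistent linear system

$$Ax=b,\qquad A\in\mathbb R^{m\times n},\quad b\in\mathbb R^m. \tag{1.1}$$

The Kaczmarz method [1] projects the iterate onto one equation at a time, and Strohmer and Vershynin [2] gave a linear rate for its randomized version. The block method of Elfving [3] projects onto several equations at once. Needell and Tropp [4] fixed a partition of the rows into $t$ blocks of squared norm at most $\beta$. They obtained the factor $1-\sigma_{\min}^2(A)/(\beta t)$ for random block selection.

Sun and Qin [5] select the block with the largest residual. They proposed a projection method (MRBK) and an averaged method without pseudoinverses (MRABK), and gave the same factor with $t-1$ in place of $t$. They leave open how to exploit the structure of $A$ and how to choose the partition. Since $\beta t\ge\|A\|^2$, none of these factors improves on gradient descent. They also do not separate greedy from random selection, or projection from averaging.

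More is known when the blocks are not tied to one partition. Dereziński and Rebrova [6] showed that fresh Gaussian sketches remove the largest singular values from the rate. Dereziński, Needell, Rebrova and Yang [7] obtained this effect with a stored collection of independently sampled blocks, after a randomized Hadamard transform. Without preprocessing, Goldshlager, Hu and Lin [8] express the rate through an expected projector that is hard to evaluate. Xie and Yang [9] sharpen related bounds by optimizing a diagonal scaling. For a fixed partition, Tu et al. [10] and Mendler-Dünner and Lucchi [11] used equicorrelated matrices to show that it can be much slower than resampling. We know of no estimate that describes a fixed partition of a general matrix from both sides.

This paper gives such an estimate. In a suitable row scaling, the number of steps needed to halve the error is governed by

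$$\Phi=\frac{t-1}{\sigma_{\min}^2(A)}+\|\Delta\tilde A\|^2 .$$

Here $\Delta$ is the diagonal matrix of column norms of $A^\dagger$, and $\tilde A$ is $A$ with its large singular values damped. The scaling is only a tool of analysis, since block projections do not depend on it.

Section 2 reduces the rates to a variational problem. Section 3 constructs the scaling and proves the main upper and lower bounds. Section 4 determines the gain from greedy selection when the rows are independent. Section 5 treats the choice of partition, Section 6 gives examples, and Section 7 concludes.

**Notation and assumptions.** The rows $a_j^T$ of $A$ are nonzero, and $A$ is *standardized* if they have unit length. The norm $\|\cdot\|$ is Euclidean or spectral, and $\operatorname{rk}J$ is the rank of the rows indexed by $J$. We take $x_0\in\mathcal R(A^T)$ and work in an orthonormal basis of this space. Thus we may assume that $A$ has rank $n$, and the case $m=n$ covers all square and wide systems with independent rows.

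A partition $\mathcal V_1,\dots,\mathcal V_t$, with $t\ge2$, assigns a label $i(j)$ to each row. We write $A_i,b_i$ for the blocks. In a *random partition* the labels are independent and uniform. This is the independent version of the equal-size partition in [4, 5].

The letters $C,c$ denote positive absolute constants that may change from line to line. We fix $L\ge2+\log(mt)$ and put $\|Z\|_{(L)}=(\mathbb E\|Z\|^L)^{1/L}$. Let $Z_j$ be independent centered matrices with at most $mt$ rows and columns. If $\|Z_j\|\le B$, and both $\sum\mathbb EZ_jZ_j^T$ and $\sum\mathbb EZ_j^TZ_j$ have norm at most $\sigma^2$, then the integrated matrix Bernstein inequality [12] gives

$$\Big\|\sum Z_j\Big\|_{(L)}\le C(\sigma\sqrt L+BL). \tag{1.2}$$

## 2 Maximum distance block Kaczmarz method

If MRBK measures each residual by the length of the step it produces, it becomes the classical maximum distance rule (see [13] for single rows).

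**Method 1.** Given a partition and $x_0$, for $k=0,1,\dots$:

1. Select $i_k=\arg\max_i\|A_i^\dagger(b_i-A_ix_k)\|$.
2. Set $x_{k+1}=x_k+A_{i_k}^\dagger(b_{i_k}-A_{i_k}x_k)$.

**Definition 2.1.** Let $P_i=A_i^\dagger A_i$, with $P_i=0$ for an empty block, and let $\bar P=t^{-1}\sum_iP_i$. Put

$$\mu=\lambda_{\min}(\bar P),\qquad \nu=\min_{\|x\|=1}\max_i\|P_ix\|^2 .$$

Clearly $\mu\le\nu\le t\mu$. The next lemma shows that the worst-case number of steps needed to halve the error is of order $1/\mu$ for random selection and $1/\nu$ for the best selection. Part (c) is a form of the quantum union bound [14].

**Lemma 2.1.** Let $e_k=x_k-A^\dagger b$ and $\|e_0\|=1$.

(a) Method 1 satisfies $\|e_k\|^2\le(1-\nu)^k\le(1-\mu)^k$.

(b) Uniform random selection satisfies $\mathbb E\|e_k\|^2\le(1-\mu)^k$. For some $e_0$ it satisfies $\mathbb E\|e_k\|^2\ge(1-\mu)^{2k}$.

(c) For some $e_0$, every sequence of blocks satisfies $\|e_k\|\ge(1-k\nu)/(1+k\nu)$.

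**Proof.** The upper bounds follow from $\|e_{k+1}\|^2=\|e_k\|^2-\|P_{i_k}e_k\|^2$. The lower bound in (b) follows from $\mathbb Ee_k=(I-\bar P)^ke_0$. For (c), let $e_0$ attain $\nu$. By Cauchy–Schwarz,

$$1-\|e_k\|\le\langle e_0,e_0-e_k\rangle=\sum_{l<k}\langle P_{i_l}e_0,P_{i_l}e_l\rangle\le\sqrt{k\nu(1-\|e_k\|^2)}.$$

Squaring gives $1-\|e_k\|\le k\nu(1+\|e_k\|)$. ∎

Choose $\zeta_1,\dots,\zeta_t\in\mathbb R^{t-1}$ with $\langle\zeta_i,\zeta_{i'}\rangle=t\mathbf 1_{i=i'}-1$, and put $\xi_j=\zeta_{i(j)}$. For a random partition,

$$\mathbb E\xi_j=0,\qquad\mathbb E\xi_j\xi_j^T=I,\qquad\|\xi_j\|^2=t-1.$$

Let $Y$ have rows $(a_j\otimes\xi_j)^T$. Let the columns of $W$ be an orthonormal basis of $\ker A^T$, and let $w_j^T$ be the rows of $W$. For $y\in\mathbb R^m$, write $y_{[i]}$ for its restriction to $\mathcal V_i$.

The next lemma starts from the decomposition principle of subspace correction theory [15].

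**Lemma 2.2.** Let $\Pi$ be the orthogonal projector onto $\ker(W^TY)$. For every partition,

$$z^T(\bar P^{-1}-I)z=\min_{A^Ty=z}\|Y^Ty\|^2=\|\Pi Y^TA^{\dagger T}z\|^2, \tag{2.1}$$

$$\nu^{-1/2}=\max_{\|z\|=1}\ \min_{A^Ty=z}\ \sum_i\|A_i^Ty_{[i]}\|. \tag{2.2}$$

**Proof.** The summation map $T:\bigoplus_i\mathcal R(P_i)\to\mathbb R^n$ satisfies $TT^T=t\bar P$. So $z^T\bar P^{-1}z$ is the minimum of $t\sum\|z_i\|^2$ over decompositions $z=\sum z_i$ with $z_i=A_i^Ty_{[i]}$. By the choice of the $\zeta_i$,

$$t\sum_i\|A_i^Ty_{[i]}\|^2=\|A^Ty\|^2+\|Y^Ty\|^2. \tag{2.3}$$

This proves the first equality in (2.1). For the second, write $y=A^{\dagger T}z+Ww$ and minimize over $w$. Finally, the minimum of $\sum\|z_i\|$ is the norm dual to $x\mapsto\max_i\|P_ix\|$, which proves (2.2). ∎

## 3 Convergence rate on a random partition

The number $\delta_j=\|w_j\|^2=1-a_j^T(A^TA)^{-1}a_j$ measures the redundancy of row $j$. Note that $\sum\delta_j=m-n$.

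**Definition 3.1.** For $\tau>0$, put

$$R=\Big(I+\frac1\tau\sum_j\delta_ja_ja_j^T\Big)^{-1},\qquad \tilde a_j=R^{1/2}a_j,\qquad\tilde A=AR^{1/2}.$$

The matrix $A$ is *$\tau$-balanced* if $\frac14\le\|\tilde a_j\|^2\le4$ for all $j$. Let $h_j$ be the columns of $A^\dagger$ and let $\Delta=\operatorname{diag}(\|h_j\|)$. Define

$$\Phi_1=(t-1)\|A^\dagger\|^2,\qquad\Phi_2=\|\Delta\tilde A\|^2,\qquad\Phi=\Phi_1+\Phi_2 .$$

We will often use

$$\sum_j\delta_j\tilde a_j\tilde a_j^T=\tau(I-R)\preceq\tau I. \tag{3.1}$$

If all $\|\tilde a_j\|=1$, taking traces gives $\operatorname{tr}(I-R)=(m-n)/\tau$. This is the effective number of damped directions. When $m=n$ nothing is damped, and every standardized matrix is balanced.

Row scaling changes neither $\mu$ nor $\nu$, so the following theorem reduces every matrix to a balanced one. Part (i) is modelled on Forster's isotropic position [16], and the sampling argument in (ii) is Karger's [17].

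**Theorem 3.1.** Let $\tau>0$.

(i) Suppose $|J|<(1+\tau)\operatorname{rk}J$ for every nonempty $J\subseteq[m]$. Then some positive row scaling of $A$ has $\|\tilde a_j\|=1$ for all $j$.

(ii) For arbitrary $A$, let $J$ be a largest set among the maximizers of $|J|-(1+\tau)\operatorname{rk}J$, and let $V$ be the span of its rows. Form $A'$ by projecting the other rows onto $V^\perp$. Then $A'$ satisfies the hypothesis of (i), and $\mu(A)\le\mu(A')$ for every partition. For a random partition, equality holds with probability at least $1-tne^{-\tau/t}$. (If $V=\mathbb R^n$, put $\mu(A')=1$.)

**Proof.** (i) We may assume $d=m-n>0$. For positive definite $d\times d$ matrices $Z$, define

$$K(Z)=\sum_j(w_j^TZw_j)a_ja_j^T,\qquad\varphi(Z)=\tau\log\det(I+K(Z))-\log\det Z.$$

We first show that $\varphi$ has a minimizer. Let $E\subseteq\mathbb R^d$ have dimension $k\ge1$ and projector $P_E$, and let $J=\{j:w_j\not\perp E\}$. Then $WE$ is a $k$-dimensional space of linear relations among the rows in $J$. Hence $k\le|J|-\operatorname{rk}J<\tau\operatorname{rk}J$, and $K(P_E)$ has rank at least $r_k=\lfloor k/\tau\rfloor+1$. By compactness, its $r_k$-th largest eigenvalue is at least some $\kappa_0>0$ independent of $E$ and $k$.

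Let $Z$ have eigenvalues $z_1\ge\dots\ge z_d$. Since $Z\succeq z_kP_E$ for a suitable $k$-dimensional $E$, the $r_k$-th eigenvalue of $K(Z)$ is at least $\kappa_0z_k$. Put $r_0=0$ and $\kappa_1=\min_{1\le k\le d}(\tau r_k-k)>0$. Summation by parts gives, with $\kappa_2$ independent of $Z$,

$$\tau\log\det(I+K(Z))\ge\tau\sum_k(r_k-r_{k-1})\log_+z_k-\kappa_2\ge\sum_k\log_+z_k+\kappa_1\log_+z_1-\kappa_2 .$$

Thus $\varphi(Z)\ge\kappa_1\log_+z_1+\log_+(1/z_d)-\kappa_2$, and a minimizer $Z$ exists.

Put $q_j=a_j^T(I+K(Z))^{-1}a_j>0$. Stationarity says that $\tau\sum q_jw_jw_j^T=Z^{-1}$. For the matrix with rows $a_j^T/\sqrt{q_j}$, the columns of $\operatorname{diag}(\sqrt{q_j})W(\tau Z)^{1/2}$ are therefore an orthonormal basis of the left null space. Its redundancies are $\tau q_jw_j^TZw_j$, so its matrix $R$ equals $(I+K(Z))^{-1}$. Its damped rows have unit length by the definition of $q_j$.

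(ii) Adding a nonempty set to $J$ strictly decreases the objective. This is the hypothesis of (i) for $A'$. Also $P_i\preceq P_V+P_i'$, with equality if the rows in $J\cap\mathcal V_i$ span $V$.

By maximality, $|J\setminus J'|\ge(1+\tau)(\operatorname{rk}J-\operatorname{rk}J')$ for all $J'\subseteq J$. Edmonds' base packing theorem [18] then gives $\lfloor1+\tau\rfloor\ge\tau$ disjoint bases of $V$ inside $J$. Reveal their labels one basis at a time. If block $i$ currently lacks $\rho$ dimensions of $V$, the next basis contains $\rho$ rows that complete the span. Each joins block $i$ with probability $1/t$. So the expected deficiency is multiplied by at most $1-1/t$ for each basis, and it ends below $ne^{-\tau/t}$. A union bound over $i$ finishes the proof. ∎

Both bounds on the rate use the following estimate, with the roles of the two vectors exchanged.

**Lemma 3.1.** Let $(u_j,v_j)$, $j\in[m]$, be independent pairs of vectors of dimension at most $mt$, each pair taking at most $t$ values. Suppose $\|u_j\|\le1$, $\|v_j\|=1$ and $\mathbb Eu_jv_j^T=0$. Suppose also that, for some $\epsilon\le1$,

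$$\sum\mathbb Eu_ju_j^T\preceq I,\qquad\sum\mathbb E\|u_j\|^2v_jv_j^T\preceq\epsilon^2I,\qquad\|u_j\|\,|\langle v_j,v_l\rangle|\le\epsilon\quad(j\ne l).$$

Then $O=\sum_{j\ne l}\langle v_j,v_l\rangle u_ju_l^T$ satisfies $\|O\|_{(L)}\le C\epsilon L^2$.

**Proof.** Put $S=\sum u_jv_j^T$, $S_l=S-u_lv_l^T$ and $G=\sum u_ju_j^T$, so that $SS^T=G+O$. Let primes denote an independent copy. The standard decoupling argument [19, §6.1] gives

$$\|O\|_{(L)}\le4\Big\|\sum_lZ_l\Big\|_{(L)},\qquad Z_l=S_lv_l'u_l'^T.$$

Let $\eta$ be the maximum of $\|S_lv\|$ over $l$ and all possible values $v$ of $v_l$. Each of these at most $mt$ vectors is a centered sum with terms of norm at most $\epsilon$ and total variance at most $\epsilon^2$. By (1.2) and $(mt)^{1/L}\le e$, we have $\|\eta\|_{(L)}\le C\epsilon L$. Also $\|G\|_{(L)}\le CL$ by (1.2).

Condition on the unprimed variables. The $Z_l$ are independent and centered, with $\|Z_l\|\le\eta$ and $\sum\mathbb E'Z_l^TZ_l\preceq\eta^2I$. Writing $V_l=\mathbb E\|u_l\|^2v_lv_l^T$, we get

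$$\sum\mathbb E'Z_lZ_l^T=\sum S_lV_lS_l^T\preceq2S\Big(\sum V_l\Big)S^T+2\sum(v_l^TV_lv_l)u_lu_l^T\preceq2\epsilon^2(2G+O).$$

Apply (1.2) conditionally and then take moments:

$$\|O\|_{(L)}\le C\epsilon L^2+C\epsilon\sqrt L\,\big(L+\|O\|_{(L)}\big)^{1/2}.$$

Solving this inequality proves the lemma. ∎

Let $\tilde Y$ have rows $\tilde g_j^T=(\tilde a_j\otimes\xi_j)^T$, and put $X=A^\dagger\tilde Y=\sum h_j\tilde g_j^T$. Suppose all $\|\tilde a_j\|^2\le4$. Then the terms of $X$ have squared norm at most $4\Phi_1$, and

$$\mathbb EXX^T=(t-1)\sum\|\tilde a_j\|^2h_jh_j^T\preceq4\Phi_1I,\qquad\mathbb EX^TX=\tilde A^T\Delta^2\tilde A\otimes I.$$

Hence (1.2) gives

$$\|X\|_{(L)}\le CL\sqrt\Phi. \tag{3.2}$$

**Theorem 3.2.** There is an absolute constant $C_1$ with the following property. Let $\tau\ge C_1(t-1)L^4$, and suppose $\|\tilde a_j\|^2\le4$ for all $j$. With probability at least $1-e^{-L}$, a random partition satisfies

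$$\frac1\nu\le\frac1\mu\le1+\min\Big\{CL^2\Phi,\ \frac{2t\tilde\beta}{\sigma_{\min}^2(A)}\Big\},\qquad\tilde\beta=\max_i\|\tilde A_i\|^2.$$

**Proof.** Put $\mathbf R=R\otimes I$. We claim that $\Pi\preceq2\mathbf R$ with probability at least $1-e^{-2L}$. This is trivial if $m=n$. Otherwise, for the rows with $\delta_j>0$, take

$$u_j=\sqrt{\delta_j/\tau}\,\tilde g_j,\qquad v_j=w_j/\|w_j\|,\qquad\epsilon^2=4(t-1)/\tau.$$

Then $\|u_j\|^2\le\delta_j\epsilon^2$ and $\sum w_jw_j^T=I$. By (3.1), the matrix $G=\sum u_ju_j^T$ has mean $I-\mathbf R$. So Lemma 3.1 applies, and

$$\tau^{-1}\tilde Y^TWW^T\tilde Y=G+O.$$

By that lemma and (1.2), $\|G+O-\mathbb EG\|_{(L)}\le C\epsilon L^2$. For large $C_1$, Markov's inequality gives $\mathbf R+G+O\succeq\frac12I$ with the claimed probability. On this event,

$$\Pi\preceq(I+\tau^{-1}Y^TWW^TY)^{-1}=\mathbf R^{1/2}(\mathbf R+G+O)^{-1}\mathbf R^{1/2}\preceq2\mathbf R .$$

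Now (2.1) gives $\bar P^{-1}-I\preceq2XX^T$. The first bound follows from (3.2) and Markov's inequality. The second follows from $\|\tilde Y\|^2\le t\tilde\beta$, which is (2.3) applied to $\tilde A$. ∎

**Remark 3.1.** Up to a constant, the second bound is the paving bound of [4, 5] with $A$ replaced by $\tilde A$ in $\beta$. By (3.1), $\|\tilde A\|^2\le\tau/\min_j\delta_j$, however large $\|A\|$ is.

The next theorem shows that both terms of $\Phi$ are needed.

**Theorem 3.3.** There is an absolute constant $c_1>0$ with the following property. Let $A$ be $\tau$-balanced, and suppose

$$\tau\le\frac{c_1(t-1)}{L^4},\qquad\chi:=\max_{j\ne l}\delta_j\langle\tilde a_j,\tilde a_l\rangle^2\le\frac{c_1}{L^4}.$$

Then a random partition satisfies $1/\mu\ge1+\Phi/32$ with probability at least $1/4000$.

**Proof.** Write $\tilde Y\tilde Y^T=(t-1)(D+F)$, where $D\succeq\frac14I$ is diagonal and $F$ has zero diagonal. Take

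$$u_j=\tfrac12\|\tilde a_j\|w_j,\qquad v_j=\tilde g_j/\|\tilde g_j\|,\qquad\epsilon^2=c_1/L^4 .$$

By (3.1),

$$\sum\mathbb E\|u_j\|^2v_jv_j^T\preceq\frac{\tau}{4(t-1)}I.$$

Also $\|u_j\||\langle v_j,v_l\rangle|\le\sqrt\chi$ for $j\ne l$. So Lemma 3.1 applies, with $O=\frac14W^TFW$. Outside an event of probability $C\sqrt{c_1}$,

$$\|W^TFW\|\le1/8. \tag{3.3}$$

Since $R\preceq I$, we always have $\|Y^Ty\|\ge\|\tilde Y^Ty\|$.

*Case 1: $\Phi_1\ge\Phi_2$.* Choose a unit vector $z$ with $\|A^{\dagger T}z\|=\|A^\dagger\|$, and put $y=A^{\dagger T}z/\|A^\dagger\|$. Then $W^Ty=0$. Under (3.3), for every $w$,

$$(y+Ww)^T(D+F)(y+Ww)\ge\tfrac14+y^TFy+2w^TW^TFy+\tfrac18\|w\|^2\ge\tfrac14+y^TFy-8\|W^TFy\|^2 .$$

The entries $F_{jl}$, $j<l$, are centered and uncorrelated, with variances $\langle\tilde a_j,\tilde a_l\rangle^2/(t-1)$. So $y^TFy$ has variance at most $32$. By Cantelli's inequality it is at least $-1/8$ with probability at least $1/2049$. By (3.1),

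$$\mathbb E\|W^TFy\|^2\le\frac2{t-1}\sum_ly_l^2\sum_j\delta_j\langle\tilde a_j,\tilde a_l\rangle^2\le\frac{8\tau}{t-1}\le8c_1.$$

With probability at least $1/2049-C\sqrt{c_1}$, the quadratic form is therefore at least $1/16$ for every $w$. Then (2.1) gives $1/\mu-1\ge\Phi_1/16$.

*Case 2: $\Phi_2>\Phi_1$.* Let $S=W^T\tilde Y$, and let $\tilde\Pi$ project onto $\ker S$. Minimizing $\|\tilde Y^Ty\|$ in (2.1) gives $1/\mu-1\ge\|X\tilde\Pi\|^2$.

Take $v=v_0\otimes v_1$, where $v_0,v_1$ are unit vectors and $\|\Delta\tilde Av_0\|^2=\Phi_2$. The vector $Xv$ is a sum of independent centered terms of squared norm at most $4\Phi_2$, and $\mathbb E\|Xv\|^2=\Phi_2$. Hence $\mathbb E\|Xv\|^4\le7\Phi_2^2$. The Paley–Zygmund inequality gives $\|Xv\|^2\ge\Phi_2/2$ with probability at least $1/28$.

Under (3.3) we have $SS^T\succeq\frac{t-1}8I$, so

$$\|X(I-\tilde\Pi)v\|\le\sqrt{8/(t-1)}\,\|X\|\,\|Sv\|.$$

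By (3.1), $\mathbb E\|Sv\|^2\le\tau$. Together with (3.2), this shows that the right side has mean at most $C\sqrt{c_1\Phi_2}$. It is therefore at most $\sqrt{\Phi_2}/5$ outside an event of probability $C\sqrt{c_1}$. With probability at least $1/28-C\sqrt{c_1}$, we obtain $\|X\tilde\Pi v\|^2\ge\Phi_2/4$.

Taking $c_1$ small finishes both cases. ∎

**Remark 3.2.** The condition on $\chi$ is empty when $m=n$. It is automatic when $\tau\le c_1/(4L^4)$, because (3.1) gives $\chi\le4\tau$. In general it cannot be dropped. Take $s$ copies of each of the rows $(1,\theta)$ and $(1,-\theta)$, with $0<\theta\le1$, $t=\lceil s^{3/2}\rceil$, $L=2+\log(mt)$ and $\tau=t/L^5$. For large $s$ this matrix is balanced. With probability tending to one, some block contains both kinds of row, and then $\mu\ge1/t$. However, $\Phi\to\infty$ as $\theta\to0$.

## 4 The gain from greedy selection

Let $m=n$. This case includes block Gauss–Seidel for any positive definite matrix, written as $AA^T$. Here both rates can be determined with no further assumption. Define

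$$\gamma=\min_{\|x\|=1}\max\Big\{\|Ax\|_\infty^2,\ \frac{\|Ax\|^2}t\Big\},\qquad\gamma_0=\frac{\sigma_{\min}^2(A)}t .$$

**Theorem 4.1.** Let $A$ be standardized, with independent rows. Put $\Theta=\gamma^{-1}+\|\Delta A\|^2$ and $\Theta_0=\gamma_0^{-1}+\|\Delta A\|^2$. For a random partition,

$$c\,\Theta_0\le\mathbb E\frac1\mu\le CL^2\Theta_0,\qquad c\,\Theta\le\mathbb E\frac1\nu\le CL^2\Theta .$$

**Proof.** Here $R=I$ and $\Pi=I$, so $1/\mu=1+\|X\|^2$. The first claim follows from (3.2), the formulas for $\mathbb EXX^T$ and $\mathbb EX^TX$, and $\sigma_{\min}(A)\le1$.

For the second claim, let $\mathcal K=\{r:\|r\|_\infty\le1,\ \|r\|^2\le t\}$. Then

$$\gamma^{-1/2}=\max_{r\in\mathcal K}\|A^{-1}r\|\ge\|h_1\|\ge1.$$

In (2.2) the vector $y$ is unique, with entries $y_j=h_j^Tz$.

*Lower bound by $\gamma^{-1}$.* Choose a unit vector $z$ and $r\in\mathcal K$ with $\langle r,y\rangle=\gamma^{-1/2}$ and all $r_jy_j\ge0$. The difference of two independent copies of $\mathbf 1_{j\in\mathcal V_i}$ is a random sign times a Bernoulli variable $\theta_j$, whose mean lies in $[1/t,2/t]$. By symmetrization and Khintchine's inequality in Hilbert space,

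$$2\sqrt2\,\mathbb E\|A_i^Ty_{[i]}\|\ge\mathbb E\Big(\sum_j\theta_jy_j^2\Big)^{1/2}\ge\sum_{j:\,r_j\ne0}r_jy_j\,\mathbb E\frac{\theta_j}{(\sum_l\theta_lr_l^2)^{1/2}}\ge\frac{\gamma^{-1/2}}{\sqrt3\,t}.$$

The second step is Cauchy–Schwarz, with $0/0=0$. The last is Jensen's inequality, since $\mathbb E[\sum_l\theta_lr_l^2\mid\theta_j=1]\le3$. Summing over $i$ gives $\mathbb E\nu^{-1}\ge1/(24\gamma)$.

*Lower bound by $\|\Delta A\|^2$.* Take a unit vector $v$ and independent signs $\varepsilon_1,\dots,\varepsilon_t$, and put $x=\sum_j\varepsilon_{i(j)}(a_j^Tv)h_j$. Then $A_ix=\varepsilon_iA_iv$, so $\|P_ix\|\le1$ for all $i$ and $\nu^{-1}\ge\|x\|^2$. Since $\mathbb E\varepsilon_{i(j)}\varepsilon_{i(l)}=1/t$ for $j\ne l$,

$$\mathbb E\|x\|^2=(1-1/t)\|\Delta Av\|^2+1/t.$$

Hence $\mathbb E\nu^{-1}\ge\|\Delta A\|^2/2$.

*Upper bound.* We first find a set $J$ with

$$|J|\le t,\qquad\Big\|\sum_{j\notin J}h_jh_j^T\Big\|\le\frac{3\pi}{t\gamma}. \tag{4.1}$$

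This is a Pietsch factorization argument, as in [20]. We may assume $m>t$. Let $k=\lfloor t/2\rfloor\ge t/3$. Minimize $\|\sum d_jh_jh_j^T\|$ over $d\in[0,1]^m$ with $\sum(1-d_j)\le k$. By the minimax theorem, the minimum equals

$$\omega^2=\sum_{j>k}s_j^2,\qquad s_j=(h_j^TZh_j)^{1/2},$$

for some $Z\succeq0$ of trace one, where the $s_j$ are listed in decreasing order.

There is a nonnegative $r\in\mathcal K$ with $\langle r,s\rangle\ge\sqrt k\,\omega$. If $s_k\ge\omega/\sqrt k$, take the indicator of the first $k$ indices. Otherwise take $r_j=\sqrt k\,s_j/\omega$ for $j>k$, and zero elsewhere. For $g\sim N(0,Z)$, the invariance of $\mathcal K$ under sign changes gives

$$\sqrt{2/\pi}\,\langle r,s\rangle=\mathbb E\sum r_j|h_j^Tg|\le\gamma^{-1/2}\mathbb E\|g\|\le\gamma^{-1/2}.$$

Thus $\omega^2\le\pi/(2k\gamma)$, and $J=\{j:d_j<1/2\}$ satisfies (4.1).

Now let $z$ be any unit vector. Since $|J|\le t$, we have $\sum_{j\in J}|y_j|\le\gamma^{-1/2}$. Let $y'$ be $y$ with its entries in $J$ set to zero, and put $X'=\sum_{j\notin J}h_j(a_j\otimes\xi_j)^T$. By Cauchy–Schwarz and (2.3),

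$$\sum_i\|A_i^Ty_{[i]}\|\le\gamma^{-1/2}+\|A^Ty'\|+\|Y^Ty'\|\le2\gamma^{-1/2}+1+\|X'\|.$$

The computation for (3.2), combined with (4.1), gives $\|X'\|_{(L)}\le CL\sqrt\Theta$. Now apply (2.2). ∎

**Remark 4.1.** The best selection rule improves on random selection only by replacing $\gamma_0$ with $\gamma$. If a left singular vector for $\sigma_{\min}(A)$ has squared entries $O(1/t)$, then $\gamma=O(\gamma_0)$ and the gain is at most $O(L^2)$. No selection rule removes the term $\|\Delta A\|^2$.

**Remark 4.2.** Both MRBK and MRABK with relaxation parameter one decrease $\|e_k\|^2$ by at least $\beta^{-1}\max_i\|A_ie_k\|^2$ [5]. So both have factor at most $1-\gamma/\beta$. For the choice $t=\lceil\|A\|^2\rceil$ made in [5], inequality (1.2) gives $\beta\le CL$ with probability at least $1-e^{-L}$. Both methods then halve the error in $O(L/\gamma)$ steps.

By Lemma 2.1(c) and Theorem 4.1, the worst-case halving time of any sequence of block projections is at least $1/(72\gamma)$ on average over the partition. For independent rows and this $t$, both methods are thus within a logarithmic factor of the best selection rule. In particular, the pseudoinverse saves at most a logarithmic factor in the worst-case number of steps.

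## 5 Choice of the row partition

For sufficiently redundant matrices, a well-chosen partition attains a bound of the ridge form familiar from [6, 7], with no logarithmic loss.

We use Bownik's selector theorem [21], an extension of the Kadison–Singer theorem of Marcus, Spielman and Srivastava [22]. Let $t$ be a power of two. Let $T_{j,i}\succeq0$, for $j\in[m]$ and $i\in[t]$, have traces at most $\epsilon/t$ with $\epsilon<1$, and sum $T\preceq I$. Forming all pairs in that theorem within the groups $\{j\}\times[t]$ gives labels $i(j)$ such that

$$\Big\|t\sum_jT_{j,i(j)}-T\Big\|\le C\sqrt\epsilon. \tag{5.1}$$

**Theorem 5.1.** There is an absolute constant $c_2>0$ with the following property. Let $M=A^TA$ and $\lambda>0$, and let $t\le c_2m$ be a power of two. Suppose that

$$a_j^TM^{-1}a_j\le c_2,\qquad t\,a_j^T(M+\lambda I)^{-1}a_j\le c_2\qquad\text{for all }j.$$

Then some partition has all block sizes in $[m/(2t),\,3m/(2t)]$ and satisfies $\bar P\succeq M(M+\lambda I)^{-1}$. In particular, $1/\mu\le1+\lambda/\sigma_{\min}^2(A)$.

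**Proof.** Let $E_i$ be the $i$-th diagonal matrix unit of order $t$. Put

$$p_{j,i}=\big(M^{-1/2}a_j,\ (M+\lambda I)^{-1/2}a_j\otimes\zeta_i\big),\qquad T_{j,i}=t^{-1}p_{j,i}p_{j,i}^T\oplus m^{-1}E_i .$$

The traces are at most $3c_2/t$. Since $\sum_i\zeta_i=0$, the sum is

$$T=I\oplus\big(M(M+\lambda I)^{-1}\otimes I\big)\oplus I\preceq I.$$

For small $c_2$, the error in (5.1) is at most $1/2$. The last summand then gives the block sizes. Testing the first two summands on $\big(M^{1/2}x,\ ((M+\lambda I)^{1/2}\otimes I)v\big)$ gives

$$\|Ax+Yv\|^2\ge\tfrac12\|Ax\|^2-\tfrac\lambda2\|v\|^2.$$

If $W^TYv=0$, we can choose $x$ with $Ax=-Yv$. Hence $\|Y\Pi\|^2\le\lambda$, and (2.1) gives $\bar P^{-1}\preceq I+\lambda M^{-1}$. ∎

## 6 Examples

Let $A=U\Sigma$, where $U$ consists of $n$ columns of a normalized Hadamard matrix of order $m$, and $\Sigma=\operatorname{diag}(\sigma_1\ge\dots\ge\sigma_n)$. Then $\delta_j=1-n/m$. If $0<m-n<\tau n$, define $\lambda$ by

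$$d_\lambda:=\sum_l\frac{\sigma_l^2}{\sigma_l^2+\lambda}=\frac{m-n}\tau .$$

Dividing $A$ by $(\lambda d_\lambda/m)^{1/2}$ gives $R=(I+\Sigma^2/\lambda)^{-1}$ and $\|\tilde a_j\|=1$. In this scaling,

$$\Phi=\frac{(t-1)\lambda d_\lambda}{m\sigma_n^2}+\frac{\lambda\sigma_1^2}{\lambda+\sigma_1^2}\cdot\frac1m\sum_l\sigma_l^{-2}.$$

Take $\sigma_l=1/l$ and $L=2+\log(mt)$. The paving estimate $\beta t/\sigma_n^2$ is then at least $n^2$ for every $m$ and $t$. The true behavior depends on the shape of $A$.

**Square case, $m=n$.** Here $\|\Delta A\|^2\ge n^2/3$. By Theorem 4.1, every selection rule needs at least $cn^2$ steps on average to halve the error from its worst starting point, whatever $t$ is.

**Tall case, $m=2n$.** Let $n$ be large and $L^5\le t\le n/L^2$. We have $\lambda\le Cd_\lambda^{-2}$, and also $\lambda\ge cd_\lambda^{-2}$ when $1\le d_\lambda<n/2$. Theorem 3.2 gives $1/\mu\le Ct^2L^{10}$ with high probability.

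If the columns of $U$ are drawn at random, Hoeffding's inequality for sampling without replacement gives $\chi\le CL/d_\lambda$ with high probability. Theorem 3.3 then gives $1/\mu\ge ct^2/L^4$ with constant probability. So doubling the number of equations changes the step count from at least $cn^2$ to $t^2$, up to logarithmic factors, although the singular values are unchanged.

**Very tall case, $m\ge n/c_2$.** For $t\le c_2m$ a power of two, apply Theorem 5.1 with $\lambda=C(t/m)^2$. It gives a partition into nearly equal blocks with $1/\mu\le Ct^2$.

## 7 Conclusions

The rate of a fixed random partition is described by a balanced row scaling, in which about $(m-n)/t$ directions are damped, up to logarithmic factors. This gives a convergence guarantee for every matrix, and a lower bound of the same form when no two redundant rows remain nearly parallel after damping. For independent rows, the rates of random and optimal selection are both determined up to a factor $L^2$.

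Several questions remain. The parameters $\tau$ in Theorems 3.2 and 3.3 differ by a factor of order $L^8$, which we have not tried to minimize. For dependent rows, our lower bound transfers to the best selection rule only through $\nu\le t\mu$. Finally, Theorem 5.1 proves that a good partition exists but does not give an algorithm to find it.
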